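\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\bH}{\mathbf{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\Cb}{\mathrm{Cb}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{A Short Derivation of the Dispersion of Infinite Constellations in Fast Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work revisits Poltyrev's problem of coding without a power constraint, for Gaussian noise and i.i.d.\ fading that is known to the receiver. For a fixed error probability $0<\epsilon<1$ and a regular fading distribution, Vituri and Feder determined the optimal normalized log density in dimension $n$ up to $O(\ln(n)/n)$. We give a short proof of their theorem. Two elementary volume computations bound the optimal error probability from below and from above in terms of the same sum of i.i.d.\ random variables, and the Berry--Esseen theorem for this sum finishes both parts. The fading coefficient $H$ need only satisfy $E\{|\ln H|^3\}<\infty$, which holds for every regular distribution. The same proof identifies the remainder as $\frac{1}{2n}\ln(n)+O(1/n)$, as Vituri and Feder conjectured.
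\end{abstract}

\section{Introduction}

In a fast fading channel, each transmitted symbol is scaled by an independent random gain and then corrupted by additive white Gaussian noise (AWGN). This is the usual description of a well interleaved wireless link. We consider a receiver that knows the gains, that is, one with perfect channel state information (CSI).

Poltyrev \cite{Poltyrev} proposed to separate coding from shaping by dropping the power constraint. A code is then an infinite constellation (IC) in $\mathbb{R}^n$, and its rate is replaced by its normalized log density (NLD). Let $\delta^*(n,\epsilon)$ be the optimal NLD in dimension $n$ at error probability $\epsilon$. Dispersion analysis \cite{PPV} asks how quickly such a quantity approaches its limit. For the AWGN channel with noise variance $\sigma^2$, Ingber, Zamir and Feder \cite{Ingber} proved that
\begin{equation}
\label{eq_intro}
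\delta^*(n,\epsilon)=\delta^*-\sqrt{\frac{V}{n}}\,Q^{-1}(\epsilon)+O\left(\frac{\ln(n)}{n}\right),
\end{equation}
where $Q$ is the standard normal tail function, $\delta^*=-\frac12\ln(2\pi e\sigma^2)$ and $V=\frac12$. They also showed that the remainder is $\frac{1}{2n}\ln(n)+O(1/n)$.

Vituri and Feder \cite[Theorem 1]{VF} established \eqref{eq_intro} for regular fast fading, with the constants $\delta^*$ and $V$ given in \eqref{eq_constants} below. They obtained the term $\frac{1}{2n}\ln(n)$ in the converse and conjectured that it is achievable. Their converse extends the sphere packing bound to arbitrary ICs through a regularization lemma. That bound is not expressed by an i.i.d.\ sum, so they also need a density estimate for the logarithm of a $\chi^2$ variable and a lemma on sums of nearly normal variables. Their direct part applies the dependence testing bound in a finite cube, estimates three moments of the information density, and tiles the space with guard intervals while controlling deep fades. Vituri's thesis \cite[Ch.~4]{Thesis} follows the same route and adds, among other things, an extension to lattices. These two works contain the only earlier proofs that we know.

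In this paper we prove the theorem without any of these steps. We work throughout with one random variable $L$, the log density of the equalized noise, which is exactly an i.i.d.\ sum with mean $n\delta^*$ and variance $nV$. In the converse part, the only property of the Voronoi cells that we use is that they are disjoint, so no regularization is needed. In the direct part, the random code is periodic from the outset and its period grows while $n$ stays fixed, so no edge effect has to be estimated quantitatively. The only results quoted in the proof are the Berry--Esseen theorem and Stirling's formula. The proof also yields the conjectured term $\frac{1}{2n}\ln(n)$, for which we know of no earlier proof.

The ingredients have clear precedents. The closest is the work of Anantharam and Baccelli \cite[Sec.~5.2]{AB}, who obtained the capacity of stationary point processes under additive noise by comparing the noise density with the volume per point; see also Loeliger \cite{Loeliger}. Our converse bound is a version of that comparison for arbitrary ICs, in the threshold form of Verd\'u and Han \cite{VH}. Our achievability bound is a random coding union bound \cite[Theorem 16]{PPV}, and without fading it is a relaxation of the maximum likelihood (ML) bound of \cite{Ingber}. Coding modulo a lattice is a standard way to build ICs \cite{Forney}. Gaining a factor $\sqrt n$ inside the union bound is how the logarithmic term is reached for the power constrained AWGN channel \cite{TT}, and rewriting that bound with an auxiliary random variable is a device used in \cite{MG}. Our contribution is to combine these ideas so that both parts reduce to the same sum $L$.

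Section \ref{sec_def} fixes the definitions, and Section \ref{sec_power} relates $L$ to the power constrained channel. Section \ref{sec_main} contains the theorem and its proof. Section \ref{sec_complex} treats complex channels, and Section \ref{sec_summary} concludes.

\section{Basic Definitions}
\label{sec_def}

\subsection{Notation}
We write $\Cb(a)=(-\frac a2,\frac a2)^n$ for the cube of side $a$, and $\Vol$ for Lebesgue measure. The unit ball of $\mathbb{R}^n$ has volume $V_n=\pi^{n/2}/\Gamma(\frac n2+1)$. Constants in $O(\cdot)$ may depend on $\epsilon$ and on the fading distribution, but not on $n$.

\subsection{Channel Model}
An input $\bx\in\mathbb{R}^n$ produces the output
\[
\by=\bH\bx+\bz,\qquad \bH=\mathrm{diag}\{H_1,\dots,H_n\},
\]
and the receiver observes $(\by,\bH)$. The noise $\bz=(Z_1,\dots,Z_n)$ has the density
\[
\varphi(\bw)=(2\pi\sigma^2)^{-n/2}e^{-\|\bw\|^2/(2\sigma^2)}.
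\]
The gains $H_i$ are i.i.d.\ copies of a random variable $H>0$, and $\bx,\bH,\bz$ are independent. We assume that
\begin{equation}
\label{eq_moment}
E\{|\ln H|^3\}<\infty.
\end{equation}

In \cite{VF} the fading is normalized by $E\{H^2\}=1$ and is assumed to be \emph{regular}: it has a density proportional to $h^{\alpha-1}$ on some interval $(0,h_0)$, with $\alpha>0$. This implies \eqref{eq_moment}, because $\int_0^{h_0}|\ln h|^3h^{\alpha-1}dh<\infty$ and $|\ln h|^3/h^2$ is bounded on $[h_0,\infty)$.

Define
\begin{equation}
\label{eq_constants}
\delta(H)\triangleq\frac12\ln\left(\frac{H^2}{2\pi e\sigma^2}\right),\qquad
\delta^*\triangleq E\{\delta(H)\},\qquad
V\triangleq\frac12+\Var(\delta(H)).
\end{equation}
Given $\bH$, the equalized noise $\bH^{-1}\bz$ has the density $\bw\mapsto\det(\bH)\varphi(\bH\bw)$. The logarithm of this density at the point $\bH^{-1}\bz$ is
\begin{equation}
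\label{eq_L}
L\triangleq\ln\big(\det(\bH)\varphi(\bz)\big)=\sum_{i=1}^nL_i,\qquad
L_i=\delta(H_i)+\frac12\left(1-\frac{Z_i^2}{\sigma^2}\right).
\end{equation}
Since $Z_i^2/\sigma^2$ has mean $1$ and variance $2$, the $L_i$ are i.i.d.\ with mean $\delta^*$ and variance $V$. Their third absolute moment is finite by \eqref{eq_moment}.

\subsection{Infinite Constellations}
We use the definitions of \cite{VF}. An IC is a countable set $S\subset\mathbb{R}^n$. The counts $M(S,a)=|S\cap\Cb(a)|$ are understood to be finite, as they must be for the average in \eqref{eq_Pe} to make sense. The density and the NLD of $S$ are
\[
\gamma\triangleq\limsup_{a\to\infty}\frac{M(S,a)}{a^n},\qquad \delta\triangleq\frac1n\ln(\gamma).
\]
Given $\bH$ and $s\in S$, the Voronoi cell $W_s$ consists of the points that are strictly closer to $\bH s$ than to every other point of $\bH S$. The ML error probability of $s$ is $P_e(s|\bH)=\Pr\{\bH s+\bz\notin W_s\mid\bH\}$, and the average error probability of $S$ is
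\begin{equation}
\label{eq_Pe}
P_e(S)\triangleq E\{P_e(S|\bH)\},\qquad
P_e(S|\bH)\triangleq\limsup_{a\to\infty}\frac{1}{M(S,a)}\sum_{s\in S\cap\Cb(a)}P_e(s|\bH).
\end{equation}
Finally, $\delta^*(n,\epsilon)$ is the supremum of the NLDs of all ICs in $\mathbb{R}^n$ with $P_e(S)\le\epsilon$.

\section{Relation to the Power Constrained Model}
\label{sec_power}

This section explains the choice of $L$ and is not used in the proofs. Suppose that the input obeys a peak power constraint and is uniform on $\Cb(a)$. Then the conditional density of $\by$ given $\bH$ is $(a^n\det(\bH))^{-1}\int_{\bH\Cb(a)}\varphi(\by-\bw)\,d\bw$. Hence the information density is
\[
i(\bx;\by,\bH)=n\ln(a)+L-\ln\int_{\bH\Cb(a)}\varphi(\by-\bw)\,d\bw .
\]
The first term converts a density of codewords into a number of codewords. The last term is caused by the faces of the cube, and its moments are the subject of \cite[Appendix F]{VF}. An IC has no faces, which suggests bounding its error probability in terms of $L$ alone.

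\section{Main Result}
\label{sec_main}

\begin{thm}
\label{thm_main}
Fix $0<\epsilon<1$, and let the i.i.d.\ fading satisfy \eqref{eq_moment}; in particular, it may have any regular distribution. Then, with $\delta^*$ and $V$ as in \eqref{eq_constants},
\begin{equation}
\label{eq_main}
\delta^*(n,\epsilon)=\delta^*-\sqrt{\frac Vn}\,Q^{-1}(\epsilon)+\frac{1}{2n}\ln(n)+O\left(\frac1n\right).
\end{equation}
\end{thm}

\begin{cor}[{\cite[Theorem 1]{VF}}]
The expansion \eqref{eq_intro} holds, with the constants \eqref{eq_constants}, for every regular fading distribution and every $0<\epsilon<1$. In particular, Poltyrev's capacity of the channel is $\delta^*$.
\end{cor}
\begin{IEEEproof}
The last two terms of \eqref{eq_main} are $O(\ln(n)/n)$.
\end{IEEEproof}

Each part of Theorem \ref{thm_main} follows from a bound that is valid in every dimension. We begin with the converse.

\subsection{The Volume Bound}

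\begin{thm}
\label{thm_lower}
For every IC $S$ with density $0<\gamma\le\infty$ and every real $u$,
\begin{equation}
\label{eq_lower}
P_e(S)\ge\Pr\{L\le u\}-\frac{e^u}{\gamma}.
\end{equation}
\end{thm}
\begin{IEEEproof}
Fix $\bH$ and $b>0$, and let $B=\{\bw\in\bH\Cb(b):\det(\bH)\varphi(\bw)\le e^u\}$. The noise density is at most $e^u/\det(\bH)$ on $B$. Therefore, for every $s\in S$,
\begin{align*}
P_e(s|\bH)&\ge\Pr\{\bz\in B\mid\bH\}-\Pr\{\bz\in B,\ \bH s+\bz\in W_s\mid\bH\}\\
&\ge\Pr\{\bz\in B\mid\bH\}-\frac{e^u}{\det(\bH)}\Vol\big(W_s\cap(\bH s+B)\big).
\end{align*}
For $s\in S\cap\Cb(a)$, the sets $W_s\cap(\bH s+B)$ are disjoint subsets of $\bH\Cb(a+b)$. Their volumes thus sum to at most $\det(\bH)(a+b)^n$, and
\[
\frac{1}{M(S,a)}\sum_{s\in S\cap\Cb(a)}P_e(s|\bH)\ge\Pr\{\bz\in B\mid\bH\}-e^u\,\frac{(a+b)^n}{M(S,a)}.
\]
Let $a\to\infty$ along a sequence on which $M(S,a)/a^n\to\gamma$. Since $P_e(S|\bH)$ is an upper limit, we get $P_e(S|\bH)\ge\Pr\{\bz\in B\mid\bH\}-e^u/\gamma$. As $b\to\infty$, the probability on the right increases to $\Pr\{L\le u\mid\bH\}$. Averaging over $\bH$ gives \eqref{eq_lower}.
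\end{IEEEproof}

\subsection{Proof of Converse Part}
\label{sec_converse}

\begin{lem}[{Berry--Esseen \cite[Sec.~XVI.5, Theorem 1]{Feller}}]
\label{lem_BE}
If $X_1,\dots,X_n$ are i.i.d.\ with mean $\mu$, variance $v>0$ and $\rho=E\{|X_1-\mu|^3\}<\infty$, then for every real $u$,
\[
\left|\Pr\left\{\sum_{i=1}^nX_i\le u\right\}-Q\left(\frac{n\mu-u}{\sqrt{nv}}\right)\right|\le\frac{3\rho}{v^{3/2}\sqrt n}.
\]
\end{lem}

Applied to \eqref{eq_L}, the lemma gives a constant $K$, independent of $n$ and $u$, such that
\begin{equation}
\label{eq_BE}
\big|\Pr\{L\le u\}-G(u)\big|\le\frac{K}{\sqrt n},\qquad
G(u)\triangleq Q\left(\frac{n\delta^*-u}{\sqrt{nV}}\right).
\end{equation}
From now on let $n$ be so large that $(K+2)/\sqrt n<\min\{\epsilon,1-\epsilon\}$. Define $u_+$ and $u_-$ by $G(u_\pm)=\epsilon\pm(K+2)/\sqrt n$. Since $Q^{-1}$ is differentiable at $\epsilon$,
\begin{equation}
\label{eq_u}
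u_\pm=n\delta^*-\sqrt{nV}\,Q^{-1}\left(\epsilon\pm\frac{K+2}{\sqrt n}\right)
=n\delta^*-\sqrt{nV}\,Q^{-1}(\epsilon)+O(1).
\end{equation}

Let $S$ be any IC with density $\gamma>0$ and $P_e(S)\le\epsilon$. By Theorem \ref{thm_lower} and \eqref{eq_BE},
\[
\frac{e^{u_+}}{\gamma}\ge G(u_+)-\frac{K}{\sqrt n}-\epsilon=\frac{2}{\sqrt n}.
\]
Hence $\gamma\le\sqrt n\,e^{u_+}$, and so
\begin{equation}
\label{eq_converse}
n\,\delta^*(n,\epsilon)\le u_++\tfrac12\ln(n).
\end{equation}
By \eqref{eq_u}, this is the upper bound in \eqref{eq_main}.

\subsection{The Periodic Random Coding Bound}

The next lemma is the source of the logarithmic term in the direct part.

\begin{lem}
\label{lem_ball}
For every $\bw\in\mathbb{R}^n$ we have $V_n\|\bw\|^n\varphi(\bw)\le1/\sqrt n$.
\end{lem}
\begin{IEEEproof}
Put $m=n/2$ and $t=\|\bw\|^2/(2\sigma^2)$. The left side equals $t^me^{-t}/\Gamma(m+1)$, which is largest at $t=m$. Stirling's formula gives $\Gamma(m+1)\ge\sqrt{2\pi m}\,m^me^{-m}$ for all $m>0$ \cite[6.1.38]{AS}. The maximum is therefore at most $1/\sqrt{\pi n}$.
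\end{IEEEproof}

\begin{thm}
\label{thm_upper}
For every $0<\gamma<\infty$ and $\eta>0$ there is an IC $S$ with density $\gamma$ and
\begin{equation}
\label{eq_upper}
P_e(S)\le E\left\{\min\left(1,\frac{\gamma e^{-L}}{\sqrt n}\right)\right\}+\eta.
\end{equation}
\end{thm}
\begin{IEEEproof}
Choose $a$ so that $M=\gamma a^n$ is a positive integer and $\Pr\{\bH^{-1}\bz\notin\Cb(a)\}\le\eta$. This is possible because the probability tends to zero as $a\to\infty$. Draw $c_1,\dots,c_M$ uniformly from $\Cb(a)$, independently of each other and of $(\bH,\bz)$, and let
\[
S=\bigcup_{j=1}^M\,(c_j+a\mathbb{Z}^n).
\]
Almost surely the $M$ cosets are distinct. Each has $(1+o(1))(b/a)^n$ points in $\Cb(b)$ as $b\to\infty$, and $P_e(s|\bH)$ is constant on each by periodicity. Hence $S$ has density $\gamma$, and $P_e(S|\bH)=\frac1M\sum_jP_e(c_j|\bH)$. By symmetry, the mean of $P_e(S)$ over the ensemble equals the overall probability of error when $c_1$ is sent.

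Condition on $c_1$, $\bH$ and $\bz$. An error occurs exactly when a point of $S$ other than $c_1$ lies in the ellipsoid
\[
A=\{\bx:\|\bH c_1+\bz-\bH\bx\|\le\|\bz\|\}.
\]
By Lemma \ref{lem_ball} and \eqref{eq_L},
\begin{equation}
\label{eq_volA}
\Vol(A)=\frac{V_n\|\bz\|^n}{\det(\bH)}\le\frac{e^{-L}}{\sqrt n}.
\end{equation}

\emph{The other cosets.} For $j\ne1$, the expected number of points of $c_j+a\mathbb{Z}^n$ in $A$ is
\[
\sum_{k\in\mathbb{Z}^n}\frac{\Vol\big(A\cap(ak+\Cb(a))\big)}{a^n}=\frac{\Vol(A)}{a^n}.
\]
So the probability that at least one of these $M-1$ cosets meets $A$ is at most $\min(1,\gamma\Vol(A))$.

\emph{The coset of $c_1$.} Suppose that $\bH^{-1}\bz\in\Cb(a)$, that is, $|Z_i|<aH_i/2$ for all $i$. Then $|Z_i-aH_ik_i|>|Z_i|$ for every integer $k_i\neq0$. Hence $c_1+ak\notin A$ for every nonzero $k\in\mathbb{Z}^n$.

The supposition fails with probability at most $\eta$. Removing the conditioning and using \eqref{eq_volA}, we see that the mean of $P_e(S)$ over the ensemble is at most the right side of \eqref{eq_upper}. Some realization of density $\gamma$ therefore satisfies \eqref{eq_upper}.
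\end{IEEEproof}

\subsection{Proof of Direct Part}
\label{sec_direct}

Apply Theorem \ref{thm_upper} with $\gamma=\sqrt n\,e^{u_-}$ and $\eta=1/\sqrt n$. Let $T$ be an exponential random variable with mean $1$, independent of $L$. Since $\Pr\{T\ge t\}=\min(1,e^{-t})$ for all real $t$, the expectation in \eqref{eq_upper} equals $\Pr\{L\le u_-+T\}$. Moreover, $0\le G'\le1/\sqrt{2\pi nV}\le1/\sqrt n$, because $V\ge\frac12$. Using \eqref{eq_BE} for each value of $T$, we obtain
\[
P_e(S)\le E\{G(u_-+T)\}+\frac{K+1}{\sqrt n}\le G(u_-)+\frac{E\{T\}+K+1}{\sqrt n}=\epsilon .
\]
Consequently,
\begin{equation}
\label{eq_direct}
n\,\delta^*(n,\epsilon)\ge\ln(\gamma)=u_-+\tfrac12\ln(n).
\end{equation}
Together, \eqref{eq_u}, \eqref{eq_converse} and \eqref{eq_direct} prove Theorem \ref{thm_main}. \hfill$\blacksquare$

\medskip
\emph{Remark.} With one more quoted result, the constellation can be taken to be a lattice. For $n\ge2$, Siegel's mean value theorem \cite{Siegel} provides a random lattice of density $\gamma$ whose expected number of nonzero points in any ellipsoid $A$ is $\gamma\Vol(A)$. Use this ensemble in the proof of Theorem \ref{thm_upper}, with the origin in place of $c_1$. Then \eqref{eq_volA} gives \eqref{eq_upper} at once, so \eqref{eq_main} also holds when only lattices are allowed.

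\section{Extension to the Complex Model}
\label{sec_complex}

Now let $Y_i=H_iX_i+Z_i$ be complex, with i.i.d.\ gains $H_i\neq0$ known to the receiver and i.i.d.\ circularly symmetric noise $Z_i\sim CN(0,\sigma^2)$. An IC in $\mathbb{C}^n=\mathbb{R}^{2n}$ with density $\gamma$ has NLD $\frac1n\ln(\gamma)$, and $\delta_c^*(n,\epsilon)$ denotes the optimal NLD. The following statement contains \cite[Theorem 5]{VF}.

\begin{thm}
If $0<\epsilon<1$ and $E\{|\ln|H||^3\}<\infty$, then
\[
\delta_c^*(n,\epsilon)=\delta_c^*-\sqrt{\frac{V_c}{n}}\,Q^{-1}(\epsilon)+\frac1{2n}\ln(n)+O\left(\frac1n\right),
\]
where $\delta_c^*=E\left\{\ln\left(\frac{|H|^2}{\pi e\sigma^2}\right)\right\}$ and $V_c=1+\Var(\ln|H|^2)$.
\end{thm}
\begin{IEEEproof}
Removing the phases of the gains at the receiver preserves distances and the law of the noise. It leaves a real channel of dimension $2n$ with noise variance $\sigma^2/2$, in which each gain $|H_i|$ appears twice. The proofs of Theorems \ref{thm_lower} and \ref{thm_upper} do not use independence among the gains. Both theorems therefore apply, with
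\[
L=\ln\big(\det(\bH)\varphi(\bz)\big)=\sum_{i=1}^n\left(\ln\left(\frac{|H_i|^2}{\pi e\sigma^2}\right)+1-\frac{|Z_i|^2}{\sigma^2}\right).
\]
In \eqref{eq_upper} the factor $1/\sqrt{n}$ becomes $1/\sqrt{2n}$, which only strengthens the bound. Since $|Z_i|^2/\sigma^2$ is exponential with mean and variance $1$, the $n$ summands are i.i.d.\ with mean $\delta_c^*$, variance $V_c\ge1$ and a finite third absolute moment. Sections \ref{sec_converse} and \ref{sec_direct} now apply with $\delta_c^*$ and $V_c$ in place of $\delta^*$ and $V$.
\end{IEEEproof}

\section{Summary}
\label{sec_summary}

We reduced the dispersion analysis of ICs in fast fading with receiver CSI to the distribution of one i.i.d.\ sum, the log density of the equalized noise. Disjointness of the Voronoi cells gave the converse, and counting the points of a random periodic constellation in an ellipsoid gave the direct part. For fixed $0<\epsilon<1$ and a finite third absolute moment of the log gain, the two bounds on the NLD differ by $O(1/n)$. This proves the theorem of Vituri and Feder together with their conjectured logarithmic term, and the same argument covers the complex model.

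\end{document}
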